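# The minimax radius of goodness-of-fit testing under super smooth multiplicative measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive random variable is observed with a known super smooth multiplicative error, and a prescribed null density is tested against Mellin–Sobolev alternatives. We determine the order of the minimax radius of testing for each individual null that satisfies moment conditions and a mild local regularity condition. The radius is described by an extremal problem for subharmonic functions, with the negative log-density of the null as obstacle. It is attained, without tuning, by the Kolmogorov–Smirnov test on the contaminated sample. If the Mellin transform of the error decays like $\exp(-|t|^\sigma)$, the known spectral cut-off radius is optimal for all nulls if and only if $\sigma\le1$. Under log-normal errors the effective cut-off is $(\log n)^{1/2}$ for a log-normal null. It is $(\log n)^{3/4}(\log\log n)^{-1/2}$ for exponential, Gamma, Weibull and Pareto nulls, and $\log n/\log\log n$ for nulls with compact support in $(0,\infty)$.

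## 1 Introduction

Let $X$ and $U$ be independent, strictly positive random variables. The density $f$ of $X$ is unknown and the density $\varphi$ of $U$ is known. From $n$ independent copies of $Y=XU$ we wish to decide, for a given density $f_o$, between
$$H_0\colon f=f_o\qquad\text{and}\qquad H_1\colon f\neq f_o .$$

Mellin transform methods for estimating $f$ in this model were developed by Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2021). Neubert et al. (2024) estimate quadratic functionals. They expect their rates to be minimax, by analogy with additive errors, and leave lower bounds open. Johannes and Neubert (2025) turn these estimators into tests and bound their radii from above. Suppose that the error is super smooth of order $\sigma$, the alternative has Mellin–Sobolev regularity $s$, and separation is measured in the norm of order $a$. Their squared radius is then
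$$(\log n)^{-2(s-a)/\sigma}.\tag{1.1}$$

For additive errors and $a=0$, Butucea (2007) shows that (1.1) is minimax, with an exact constant, provided the null density is bounded below by a multiple of $(1+z^2)^{-1}$. See Butucea et al. (2009) for adaptation, and Lacour and Pham Ngoc (2014) and Schluttenhofer and Johannes (2020) for the sphere and the circle. In the multiplicative model Butucea's condition concerns $\log X$, and none of the usual lifetime distributions satisfies it. For these, $\log X$ typically has one exponential tail, while the other is extremely light or absent.

We show that the condition cannot be dropped, and we find the radius that replaces (1.1). Theorem 2.2 gives matching upper and lower bounds for each null density, with no assumption on the shape of its tails. The alternatives need not share the support or the tails of the null. For log-normal errors and an exponential null, for instance, the minimax squared radius has order
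$$\Big(\frac{\log\log n}{(\log n)^{3/2}}\Big)^{s-a}\qquad\text{instead of}\qquad(\log n)^{-(s-a)} .$$
Additive deconvolution on the real line is a special case of the theorem.

The mechanism is as follows. The data determine the Mellin transform up to frequencies of order $(\log n)^{1/\sigma}$ with polynomial accuracy, which is far more than a logarithmic radius requires. Since densities are nonnegative, an alternative that matches the null this well must inherit its light tails. The surplus accuracy can then be exchanged for higher frequencies.

Radii that depend on the null are known for direct observations (Valiant and Valiant, 2017; Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021). Wager (2015) studies how the efficiency of Gaussian deconvolution depends on the density being perturbed. The resolution $\log n/\log\log n$ is known in estimation when all candidate distributions have a common compact support (Meister, 2007; Wu and Yang, 2020).

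Several ideas in the proofs are classical. Positivity as a source of resolution appears in the Chebyshev–Markov–Stieltjes inequalities and in Donoho et al. (1992). Extremal subharmonic functions are familiar from weighted approximation and Beurling–Malliavin theory (Koosis, 1988, 1992). Our upper bound uses Hörmander's $\bar\partial$-estimate and an inequality of Wiener and Shapiro. Our lower bound uses duality, in the spirit of Lepski et al. (1999).

Section 2 sets up the problem and states the main theorem. Section 3 contains the key estimate, and Sections 4 and 5 prove the upper and the lower bound. Section 6 evaluates the radius for concrete nulls. Auxiliary results are in the appendix.

## 2 Methodology

**Mellin transform.** Fix $c\in\mathbb R$ and put $b=c-1$. We write $\widehat H(t)=\int e^{itz}H(z)\,dz$, $\langle t\rangle=(1+t^2)^{1/2}$ and
$$\|H\|_{(r)}^2=\int|\widehat H(t)|^2\langle t\rangle^{2r}dt .$$
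With a density $f$ on $(0,\infty)$ we associate
$$p(z)=e^zf(e^z),\qquad F(z)=e^{bz}p(z),$$
and likewise $p_o,F_o$ with $f_o$. Then $p$ is the density of $\log X$, and $\widehat F(t)=\int x^{c-1+it}f(x)\,dx=\mathcal M_c[f](t)$ is the Mellin transform. Johannes and Neubert (2025) scale $t$ by $2\pi$, which affects only constants.

**Multiplicative deconvolution.** Let $\psi$ be the density of $\log U$, so that $\widehat\psi=\mathcal M_1[\varphi]$. The variable $\log Y$ has density $p*\psi$, and we denote its distribution function by $G_f$.

**Assumption 1.** There are $\sigma>0$, $\beta\in(0,1]$ and $C_0\ge1$ such that $\mathbb E|\log U|^\beta<\infty$ and
$$C_0^{-1}e^{-C_0|t|^\sigma}\le|\widehat\psi(t)|\le C_0e^{-|t|^\sigma/C_0},\qquad t\in\mathbb R .$$

**Goodness-of-fit testing task.** Fix $s>0$, $a<s$, $R>0$, $\tau>1$ and $\mathrm v>0$. The class of alternatives and the separation are
$$\mathcal A=\Big\{f\text{ density}:\int x^{\tau b}f(x)\,dx\le \mathrm v,\ \|F-F_o\|_{(s)}\le R\Big\},\qquad q^2(f-f_o)=\|F-F_o\|_{(a)}^2 .$$
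Johannes and Neubert (2025) use $\tau=4$. The maximal risk of a test $\Delta$ is
$$\mathcal R(\Delta\mid\rho^2)=\mathbb P^n_{f_o}(\Delta=1)+\sup\big\{\mathbb P^n_f(\Delta=0):f\in\mathcal A,\ q^2(f-f_o)\ge\rho^2\big\}.$$

**Assumption 2.** (i) $\int x^{\tau b}f_o(x)\,dx<\mathrm v$ and $\int|z|^\beta p_o(z)\,dz<\infty$.

(ii) There is $d_o\in(0,1]$ such that each $z\in\mathbb R$ lies in the closure of an open interval $I_z$ of length $d_o$ on which $p_o\ge p_o(z)/C_0$.

Part (ii) excludes thin spikes and implies that $p_o$ is bounded. With $b'=|b|\min(1,\tau-1)$, the moment bound and part (ii) give
$$\int e^{b'|z|}F(z)\,dz\le1+\mathrm v\quad(f\in\mathcal A),\qquad F_o(z)\le Ce^{-b'|z|}.\tag{2.1}$$

**Illustration 2.1.** Assumption 1 holds for log-normal errors ($\sigma=2$), for Gamma and Weibull errors ($\sigma=1$), and for log-stable errors of index $\sigma$. Assumption 2(ii) holds for a version of any bounded $p_o$ with finitely many monotone pieces. It is preserved by finite mixtures, and it permits jumps, zeros and gaps in the support. For $a=0$ and $c=1/2$, $q$ is a multiple of the ordinary $\mathbb L^2$-distance. The choice $c=1$ is additive deconvolution.

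**The resolution function.** Put
$$L=\log n,\qquad T=L^{1/\sigma},\qquad Q(z)=\log\frac{\sup p_o}{p_o(z)}\in[0,\infty].$$
Let $\mathcal U_n$ be the set of subharmonic functions $u$ on $\mathbb C$ such that
$$u(x+iy)\le L+T|y|\quad\text{and}\quad u(x)\le Q(x)\qquad\text{for all }x,y\in\mathbb R .$$
Define
$$k_n(z)=\sup_{u\in\mathcal U_n}u(z+i),\qquad z\in\mathbb R .$$
Up to constants, $k_n(z)$ will be the highest frequency that can be resolved near $\log X=z$. Further, set
$$\mathcal V_n(K)=\int F_o(z)^2\sum_{1\le l\le K/k_n(z)}\big(l\,k_n(z)\big)^{2a}\,dz,\qquad \rho_n^2=\inf_{K>0}\Big\{K^{-2(s-a)}\vee\mathcal V_n(K)\Big\}.$$
Since $\mathcal V_n$ is non-decreasing, the *effective cut-off* $K_n=\inf\{K:\mathcal V_n(K)\ge K^{-2(s-a)}\}$ satisfies
$$\rho_n^2=K_n^{-2(s-a)},\qquad\mathcal V_n(K_n/2)\le\rho_n^2\le\mathcal V_n(2K_n).\tag{2.2}$$

Let $\mathbb G_n$ be the empirical distribution function of $\log Y_1,\dots,\log Y_n$. We use the Kolmogorov–Smirnov test
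$$\Delta_n=\mathbb 1\{\|\mathbb G_n-G_{f_o}\|_\infty>n^{-1/3}\}.$$

**Theorem 2.2** (Minimax radius of testing). *Under Assumptions 1 and 2 there are constants $A_*,A^*,C>0$ such that, for all large $n$,*
$$\mathcal R(\Delta_n\mid A^*\rho_n^2)\le4e^{-2n^{1/3}}\qquad\text{and}\qquad\inf_\Delta\mathcal R(\Delta\mid A_*\rho_n^2)\ge1-\frac Cn .$$

The test does not involve $c,a,s,R,\tau,\mathrm v$, so adaptation to these parameters costs nothing in the order of the radius. We do not determine sharp constants.

Throughout, $n$ is large and $\zeta=x+iy$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $f_o$, $\varphi$ and the fixed parameters. They do not depend on $n$, on the alternative, or on a location or frequency. A quantity is *negligible* if it is $O(L^{-J})$ for every $J$. We put $\delta=(L+T)^{-2}$.

## 3 Bounds for the local frequencies of an alternative

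For $u\in\mathcal U_n$ let $u^+=u\vee0$. Define $u^\sharp=u^+$ on $\mathbb R$ and
$$u^\sharp(x+iy)=T|y|+\frac1\pi\int\frac{|y|\,u^+(\xi)}{(x-\xi)^2+y^2}\,d\xi,\qquad y\ne0 .\tag{3.1}$$

**Lemma 3.1** (Properties of the resolution function). *Let Assumption 2 hold.*

*(i) If $u\in\mathcal U_n$, then $u\le u^\sharp$ and $u^\sharp\in\mathcal U_n$. Moreover $T\le k_n\le T+L$ and $k_n(z)\le e^{|z-z'|}k_n(z')$.*

*(ii) For each $z$ there is a subharmonic function $u$ with Lipschitz constant at most $L^C$ such that $0\le u\le L+T|y|+1$ on $\mathbb C$, $u\le Q+C$ on $\mathbb R$, and*
$$u(x+iy)\ge|y|\,k_n(z)/4\qquad\text{for }|x-z|\le1,\ |y|\le1 .$$

*(iii) For a sufficiently large constant $C$,*
$$\inf\{k_n(z):F_o(z)\ge L^{-C}\}\le K_n\le e\,\inf\{k_n(z):F_o(z)\ge CT^{-s}\}.$$
*In particular, $T\le K_n\le e(T+L)$.*

*Proof of Lemma 3.1.* (i) In each half-plane $u-T|y|$ is subharmonic and bounded above. The Poisson inequality therefore gives $u^+\le u^\sharp$. The function $u^\sharp$ is upper semicontinuous and harmonic off $\mathbb R$. On $\mathbb R$ it coincides with its subharmonic minorant $u^+$, so it has the sub-mean property there too. Hence $u^\sharp\in\mathcal U_n$.

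The bounds on $k_n$ follow from $T|y|\in\mathcal U_n$ and the definition. The last inequality follows from (3.1), because $\log(1+x^2)$ is $1$-Lipschitz.

(ii) Choose $u_1\in\mathcal U_n$ of the form (3.1) with $u_1(z+i)\ge\frac34k_n(z)$. For $|x-z|\le1$ and $|y|\le1$, formula (3.1) gives
$$u_1(x+iy)\ge|y|\,u_1(x+i)\ge|y|\,k_n(z)/4 .$$
For any real $x_0$, the disc of radius $d_o/2$ about $x_0$ has an open radius inside $I_{x_0}$. On that radius $u_1\le Q(x_0)+\log C_0$. By Lemma A.1, for $|\zeta-x_0|\le\delta$,
$$u_1(\zeta)\le Q(x_0)+\log C_0+2(L+T)\sqrt{2\delta/d_o}\le Q(x_0)+C .$$
Let $u$ be the convolution of $u_1$ with a smooth radial probability density scaled to the disc of radius $\delta$. Then $u$ is subharmonic, $u\ge u_1$, and the upper bounds hold. Since $0\le u_1-T|y|\le L$, the Lipschitz constant of $u$ is at most $T+CL/\delta$.

(iii) Integrating over $I_z$ only and keeping the term $l=1$, we get $\mathcal V_n(ek_n(z))\gtrsim F_o(z)^2k_n(z)^{2a}$. As $k_n\ge T$, this proves the right inequality. If $K$ is smaller than the left infimum, only points with $F_o<L^{-C}$ contribute to $\mathcal V_n(K)$. The sum over $l$ is bounded by a fixed power of $L$, and $F_o$ is integrable. So for large $C$ we have $\mathcal V_n(K)<(T+L)^{-2(s-a)}\le K^{-2(s-a)}$. ∎

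The next result uses no smoothness of $f$. It relies on $f\ge0$.

**Proposition 3.2** (Resolved frequencies). *Let Assumptions 1 and 2 hold and fix $\varepsilon>0$. There is $\theta>0$ with the following property. For each $\chi\in C_c^\infty((-1,1))$, the integral*
$$\int\chi(x-z)e^{itx}(p-p_o)(x)\,dx$$
*is negligible, uniformly over $z\in\mathbb R$, $|t|\le\theta k_n(z)$ and all densities $f$ with $\|G_f-G_{f_o}\|_\infty\le n^{-\varepsilon}$. These densities also satisfy*
$$\int_{|x|>M}p\lesssim M^{-\beta}+n^{-\varepsilon},\qquad M\ge1.\tag{3.2}$$

*Proof of Proposition 3.2.* Write $h=p-p_o$.

*Step 1: band-limited functions.* Markov's inequality under the null gives $\mathbb P_f(|\log Y|>M)\le CM^{-\beta}+2n^{-\varepsilon}$. For large $M$, independence gives $\mathbb P_f(|\log X|>M)\le2\,\mathbb P_f(|\log Y|>M/2)$. This proves (3.2).

We have $\widehat h(t)\widehat\psi(t)=\int e^{itx}\,d(G_f-G_{f_o})(x)$. Integrating by parts on $[-M,M]$ with $M=n^{\varepsilon/2}$ bounds its modulus by $C\langle t\rangle n^{-\varepsilon\beta/2}$. By Assumption 1 there is thus $\kappa\in(0,1)$ such that $|\widehat h(t)|\le n^{-\kappa}$ for $|t|\le\kappa T$. By the Paley–Wiener theorem and the Cauchy–Schwarz inequality, for every entire $P$ and $\xi\in\mathbb R$,
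$$|P(\zeta)|\le\frac{L^Cn^{\kappa/2}e^{\kappa T|y|}}{1+|\zeta-\xi|}\ \text{ on }\mathbb C\qquad\Longrightarrow\qquad\Big|\int Ph\Big|\le n^{-\kappa/4}.\tag{3.3}$$

Fix $z$, take $u$ from Lemma 3.1(ii), and put $\phi=\kappa u/4$. Let $\Lambda=L^C$ bound the Lipschitz constant of $\phi$. Note that $\phi\ge0$, and that $e^{2\phi}p_o\le C$ on $\mathbb R$. We use the window $\omega(\zeta)=(4\sin(\zeta/4)/\zeta)^4$. It has no zero in $[-1,1]$ and satisfies $|\omega(\zeta)|\lesssim e^{|y|}(1+|\zeta|)^{-4}$.

*Step 2: the alternative inherits the tails of the null.* We claim that
$$\int_{x_0}^{x_0+1}e^{2\phi}p\le L^C\qquad\text{for all }x_0\in\mathbb R.\tag{3.4}$$
Fix $\xi\in\mathbb R$. Let $\chi_1\colon\mathbb C\to[0,1]$ be smooth, equal to $1$ for $|\zeta-\xi|\le1/(2\Lambda)$ and to $0$ for $|\zeta-\xi|\ge1/\Lambda$, with $|\nabla\chi_1|\lesssim\Lambda$. The function $g=e^{\phi(\xi)}\bar\partial\chi_1/(\zeta-\xi)$ satisfies $|g|\lesssim\Lambda^2e^\phi$. Let $Z$ solve $\bar\partial Z=g$ as in Lemma A.2. Then
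$$P_\xi(\zeta)=\omega(\zeta-\xi)\big\{e^{\phi(\xi)}\chi_1(\zeta)-(\zeta-\xi)Z(\zeta)\big\}$$
is entire, with
$$P_\xi(\xi)=e^{\phi(\xi)},\qquad|P_\xi(\zeta)|\le\frac{L^Ce^{\phi(\zeta)+|y|}}{1+|\zeta-\xi|}.$$
Cauchy's estimate on discs of radius $1/\Lambda$ shows that $|P_\xi|\ge e^\phi/4$ on an interval of length $L^{-C}$ around $\xi$. Applying (3.3) to $P_\xi(\zeta)\overline{P_\xi(\bar\zeta)}$ gives
$$\int|P_\xi|^2p\le\int|P_\xi|^2p_o+1\le L^C .$$
Since $p\ge0$, this bounds the integral of $e^{2\phi}p$ over that interval. A unit interval is covered by $L^C$ such intervals, and (3.4) follows.

*Step 3: approximation of a localised wave.* Let $\chi_2$ be the almost analytic extension (A.1), of order $J'$, of $\chi(x-z)/\omega(x-z)$. Put $\theta=\kappa/32$ and let $|t|\le\theta k_n(z)$. On the support of $\chi_2$ we have $\phi\ge2\theta k_n(z)|y|$. There, $|e^{it\zeta}|\le e^\phi$, and $g=e^{it\zeta}\bar\partial\chi_2$ satisfies
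$$|g|e^{-\phi}\lesssim|y|^{J'}e^{-\theta k_n(z)|y|}\lesssim T^{-J'}.$$
Let $Z$ solve $\bar\partial Z=g$ as in Lemma A.2. The function $P(\zeta)=\omega(\zeta-z)\{e^{it\zeta}\chi_2(\zeta)-Z(\zeta)\}$ is entire and satisfies the hypothesis of (3.3). On the real axis,
$$|\chi(x-z)e^{itx}-P(x)|\lesssim T^{-J'}\Lambda\,e^{\phi(x)}(1+|x-z|)^{-2}.$$
Integrate this against $p+p_o$ and use (3.3) and (3.4). We obtain
$$\Big|\int\chi(x-z)e^{itx}h(x)\,dx\Big|\lesssim n^{-\kappa/4}+T^{-J'}L^C .$$
The exponent $C$ does not depend on $J'$, and $J'$ is arbitrary. ∎

## 4 Upper bound for the radius of testing

**Proposition 4.1** (Stability at the null). *Let Assumptions 1 and 2 hold and fix $\varepsilon>0$. If $f\in\mathcal A$ and $\|G_f-G_{f_o}\|_\infty\le n^{-\varepsilon}$, then $q^2(f-f_o)\lesssim\rho_n^2$.*

*Proof of Proposition 4.1.* Put $H=F-F_o$ and $K=\theta K_n/(4e)$. By Lemma 3.1, $1\le K\le L^C$ and $\rho_n^2\ge L^{-C}$. The frequencies $|t|>K$ contribute at most $R^2K^{-2(s-a)}\lesssim\rho_n^2$ to $\|H\|_{(a)}^2$.

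Fix a nonzero, nonnegative $\chi\in C_c^\infty((-1,1))$ and write
$$S_H(z,t)=\int\chi(x-z)e^{itx}H(x)\,dx .\tag{4.1}$$
By Lemma A.4(i) it remains to show that
$$\int_{\mathbb R}\int_{|t|\le2K}|S_H(z,t)|^2\langle t\rangle^{2a}\,dt\,dz\lesssim\rho_n^2.\tag{4.2}$$

Let $M=L^A$ if $b=0$, and $M=A\log L$ otherwise. By (3.2) in the first case and (2.1) in the second, a large constant $A$ makes $\int_{|x|>M-1}|H|$ smaller than any prescribed negative power of $L$. By Young's inequality,
$$\int_{|z|>M}|S_H(z,t)|^2dz\lesssim\Big(\int_{|x|>M-1}|H|\Big)^2 .$$
We fix $A$ so that the region $|z|>M$ contributes at most $\rho_n^2$ to (4.2).

Now let $|z|\le M$ and $\lambda=\theta k_n(z)$. We have $e^{bz}\le L^C$. Proposition 3.2, applied with the function $\chi(x)e^{bx}$, shows that $S_H(z,t)$ is negligible for $|t|\le\lambda$. Since $\chi(\cdot-z)F\ge0$, Lemma A.3 gives, for every interval $I$ of length $\lambda$,
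$$\int_I|S_F(z,t)|^2dt\le2\int_{-\lambda}^\lambda|S_F(z,t)|^2dt\le4\int_{\mathbb R}|S_{F_o}(z,t)|^2dt+\text{a negligible term}.$$
By Plancherel's theorem, $\int_I|S_H(z,t)|^2dt\lesssim\int_{z-1}^{z+1}F_o^2$ up to a negligible term.

Cover $\{\lambda\le|t|\le2K\}$ by the intervals $\pm[l\lambda,(l+1)\lambda]$ with $1\le l\le2K/\lambda$. Up to a negligible term and a constant factor, the region $|z|\le M$ then contributes at most
$$\int_{\mathbb R}\int_{z-1}^{z+1}F_o(x)^2\sum_{1\le l\le2K/(\theta k_n(z))}\big(l\,k_n(z)\big)^{2a}\,dx\,dz\lesssim\mathcal V_n(K_n/2)\le\rho_n^2 .$$
Here we used $e^{-1}\le k_n(z)/k_n(x)\le e$ and (2.2). ∎

*Proof of the upper bound in Theorem 2.2.* By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990),
$$\mathbb P_f^n(\|\mathbb G_n-G_f\|_\infty>n^{-1/3})\le2e^{-2n^{1/3}}\qquad\text{for every }f.$$
Apply Proposition 4.1 with $\varepsilon=1/4$. For large $A^*$, every $f\in\mathcal A$ with $q^2(f-f_o)\ge A^*\rho_n^2$ has $\|G_f-G_{f_o}\|_\infty>n^{-1/4}\ge2n^{-1/3}$. Both error probabilities are therefore at most $2e^{-2n^{1/3}}$. ∎

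Proposition 4.1 also yields an estimator that adapts to the tails of the true density. Let $\mathcal F$ be the class of densities with $\int x^{\tau b}f\le\mathrm v$ and $\|F\|_{(s)}\le R/2$. Let $\tilde f\in\mathcal F$ minimise $\|G_f-\mathbb G_n\|_\infty$ up to $1/n$. It can be chosen measurably from a countable dense subclass.

**Corollary 4.2** (Estimation). *Let Assumption 1 hold, and let the true density $f_o\in\mathcal F$ satisfy Assumption 2. Then $q^2(\tilde f-f_o)\lesssim\rho_n^2$ with probability at least $1-2e^{-2n^{1/3}}$.*

*Proof of Corollary 4.2.* We have $\tilde f\in\mathcal A$. With the stated probability, $\|G_{\tilde f}-G_{f_o}\|_\infty\le2n^{-1/3}+n^{-1}\le n^{-1/4}$. Now apply Proposition 4.1. ∎

## 5 Lower bound for the radius of testing

We construct a single alternative. It starts as a sum of spike trains whose frequencies exceed the local resolution. A negligible correction then removes its low frequencies.

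**The perturbation.** Put $K=2K_n$. For $j\in\mathbb Z$ choose $z_j\in[j,j+1)$ with $F_j:=F_o(z_j)\ge\frac12\sup_{[j,j+1)}F_o$. Set $k_j=k_n(j)$ and $m_j=\lfloor eK/k_j\rfloor$.

By (2.2), $\mathcal V_n(K)\ge\rho_n^2$. By (2.1) and Assumption 2(i), the region $|z|>L^C$ contributes at most $\rho_n^2/2$ if $C$ is large. Hence there is a set $\mathcal J$ of at most $L^C$ integers, all congruent modulo $5$ and all with $F_j>0$ and $m_j\ge1$, such that
$$W:=\sum_{j\in\mathcal J}F_j^2\sum_{l=1}^{m_j}(lk_j)^{2a}\gtrsim\rho_n^2 .\tag{5.1}$$

Let $D\ge2$ be a constant, to be chosen later. Put $C_2=17e^2d_o^{-2}$ and $\lambda_j=2C_2Dk_j$. Fix a nonzero $\eta\in C_c^\infty((-d_o/4,d_o/4))$ with $0\le\eta\le1$, and let $\eta_j$ be its translate to the midpoint of $I_{z_j}$. Define
$$\pi_j(x)=\sum_{0<|l|<2m_j}\Big(1-\frac{|l|}{2m_j}\Big)e^{il\lambda_jx},\qquad H_1=\sum_{j\in\mathcal J}F_j\eta_j\pi_j,\qquad h_1(x)=e^{-bx}H_1(x).$$

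The function $1+\pi_j$ is a Fejér kernel. Thus $\pi_j\ge-1$ and $\int\eta_j|\pi_j|\lesssim1$. The intervals $I_{z_j}$ are at mutual distance at least $2$, and $F_je^{-bx}\asymp p_o(z_j)\lesssim p_o(x)$ on $I_{z_j}$. Therefore
$$h_1\ge-Cp_o(z_j)\ \text{ on }I_{z_j},\qquad\int(1+e^{\tau bx})|h_1(x)|\,dx\lesssim1 .\tag{5.2}$$
By Lemma A.4(ii) and (iii), $\|H_1\|_{(r)}^2\asymp\sum_{j\in\mathcal J}F_j^2\sum_{l\le m_j}(lk_j)^{2r}$ for each fixed $r$. In particular,
$$\|H_1\|_{(a)}^2\asymp W,\qquad\|H_1\|_{(r)}^2\lesssim K^{2(r-a)}W\quad(r\ge a).\tag{5.3}$$

**The correction.** Consider the bounded Lipschitz function
$$w(x)=\sup_{z\in\mathbb R}\frac{p_o(z)}{C_0}\min\Big\{1,\Big(\frac{\operatorname{dist}(x,\mathbb R\setminus I_z)}{\delta}-1\Big)_+\Big\}.$$
It satisfies
$$w(x')\le p_o(x)\qquad\text{whenever }|x-x'|\le\delta.\tag{5.4}$$
Moreover, $w\ge p_o(z)/C_0$ on the closed interval $I_z'$ obtained by shortening $I_z$ by $2\delta$ at both ends.

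**Lemma 5.1** (Spectral gap). *There is a signed measure $\mu$ with negligible total variation $\|\mu\|$ such that the Fourier transform of $h_1(x)\,dx-(w+n^{-2})\,d\mu$ vanishes on $[-DT,DT]$.*

*Proof of Lemma 5.1.* Let $\mathcal E$ be the space of functions $P(\zeta)=\int e^{it\zeta}g(t)\,dt$, with $g\in C_c^\infty((-DT,DT))$, that are real on $\mathbb R$. Suppose that $P\in\mathcal E$ is nonzero and $(w+n^{-2})|P|\le1$ on $\mathbb R$. We show that $\int Ph_1$ is negligible, uniformly in $P$.

By the Phragmén–Lindelöf principle, $\log|P|\le2L+DT|y|$. For real $z$ we have $\log|P|\le Q(z)+C$ on $I_z'$. Apply Lemma A.1 to the disc of radius $d_o/4$ about the point of $I_z'$ nearest to $z$. That point is within $2\delta$ of $z$, so $\log|P(z)|\le Q(z)+C_1$ for a constant $C_1\ge0$. Consequently
$$u=(\log|P|-C_1)/D\in\mathcal U_n,\qquad Du^+\le Q\ \text{ on }\mathbb R .$$

Let $x\in\operatorname{supp}\eta_j$ and $0<|y|\le1$, and split the integral in (3.1). The part over $I_{z_j}$ is at most $(Q(z_j)+\log C_0)/D$. Off $I_{z_j}$ we have $|x-\xi|\ge d_o/4$. So the remainder of $u^\sharp(x+iy)$ is at most $17d_o^{-2}|y|\,u^\sharp(x+i)\le C_2k_j|y|$. It follows that
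$$p_o(z_j)\,|P(x+iy)|\lesssim e^{\lambda_j|y|/2}.$$

Let $\chi_j$ be the almost analytic extension of order $J'\ge2$ of $\eta_j(x)e^{-b(x-z_j)}$. Then $h_1=\sum_jp_o(z_j)\chi_j\pi_j$ on $\mathbb R$. For $\lambda\ge\lambda_j$, Stokes' theorem in the upper half-plane gives
$$p_o(z_j)\Big|\int\chi_jPe^{i\lambda x}dx\Big|=2p_o(z_j)\Big|\iint_{y>0}\bar\partial\chi_j\,P\,e^{i\lambda\zeta}\,dx\,dy\Big|\lesssim\int_0^1y^{J'}e^{-\lambda y/2}dy\lesssim\lambda^{-J'}.$$
Negative frequencies follow by conjugation. Summing over $\lambda=l\lambda_j$ and $j\in\mathcal J$ gives $|\int Ph_1|\lesssim L^CT^{-J'}$, where $J'$ is arbitrary.

Thus $(w+n^{-2})P\mapsto\int Ph_1$ is a linear functional of negligible norm on a subspace of $C_0(\mathbb R)$. By the Hahn–Banach and Riesz theorems it is represented by a signed measure $\mu$ of the same norm. The measure in the statement annihilates $\mathcal E$, and hence its complex span. This is the claim. ∎

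**Proposition 5.2** (An undetectable alternative). *Under Assumptions 1 and 2 there is, for each large $n$, a density $f\in\mathcal A$ with*
$$q^2(f-f_o)\gtrsim\rho_n^2\qquad\text{and}\qquad\|(p-p_o)*\psi\|_{\mathbb L^1}\lesssim n^{-2}.$$

*Proof of Proposition 5.2.* Let $\varrho$ be a fixed smooth, compactly supported probability density, rescaled to $[-\delta,\delta]$. Let $\eta_*$ be a fixed smooth, compactly supported probability density with $\eta_*\lesssim p_o$. Put
$$h=(h_1-w\mu)*\varrho-n^{-2}\mu(\mathbb R)\,\eta_*,\qquad H(x)=e^{bx}h(x).$$
Lemma 5.1 at frequency zero gives $\int h=0$.

*Sign and moment.* By (5.4), $|(w\mu)*\varrho|\le C\delta^{-1}\|\mu\|\,p_o\le p_o$. Smoothing keeps the $j$-th summand of $h_1$ inside $I_{z_j}$. Hence (5.2) gives
$$h\ge-Cp_o,\qquad\int e^{\tau bx}|h(x)|\,dx\lesssim1.\tag{5.5}$$

*Norms.* With $\varrho_b(x)=e^{bx}\varrho(x)$ we have
$$H=H_1*\varrho_b-(e^{bx}w\mu)*\varrho_b-n^{-2}\mu(\mathbb R)\,e^{bx}\eta_* .$$
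The function $e^{bx}w\le F_o$ is bounded and $\|\varrho_b\|_{(s)}\le L^C$. So the last two terms are negligible in $\|\cdot\|_{(s)}$, and therefore in $\|\cdot\|_{(a)}$. Since $|\widehat{\varrho_b}(t)-1|\lesssim\delta\langle t\rangle$, (5.3) gives
$$\|H_1*\varrho_b-H_1\|_{(r)}\lesssim\delta K\cdot K^{r-a}W^{1/2}\qquad(r\ge a).$$
Now $\delta K\to0$ and $W\ge L^{-C}$. Hence
$$\|H\|_{(a)}^2\asymp W,\qquad\|H\|_{(s)}^2\lesssim W/\rho_n^2.\tag{5.6}$$

Define $p=p_o+\varepsilon_0\rho_nW^{-1/2}h$, and recall that $\rho_nW^{-1/2}\lesssim1$ by (5.1). Take the constant $\varepsilon_0>0$ small. By (5.5), (5.6) and the strict inequality in Assumption 2(i), $p$ corresponds to a density $f\in\mathcal A$ with $q^2(f-f_o)\asymp\rho_n^2$.

*Distance between the observations.* Let $\nu=(h_1-(w+n^{-2})\mu)*\varrho$. Then $\|\nu\|_{\mathbb L^1}\lesssim1$, $\|h-\nu\|_{\mathbb L^1}\le n^{-2}$, and $\widehat\nu=0$ on $[-DT,DT]$.

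Fix a Schwartz function $\Gamma$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes off $[-1,1]$. Put $\Gamma_n(x)=DT\,\Gamma(DTx)$ and $\psi_1=\psi-\psi*\Gamma_n$. Then $\nu*\psi=\nu*\psi_1$. By Assumption 1, $\int|x|^\beta|\psi_1|\lesssim1$ and
$$\|\psi_1\|_\infty\lesssim\int_{|t|>DT/2}|\widehat\psi|\lesssim n^{-(D/2)^\sigma/(2C_0)}.$$
Splitting the integral at $|x|=n^{2/\beta}$ gives $\|\psi_1\|_{\mathbb L^1}\lesssim n^{-2}$, once $D$ is large in terms of $\sigma,\beta,C_0$. Hence $\|h*\psi\|_{\mathbb L^1}\lesssim n^{-2}$. ∎

*Proof of the lower bound in Theorem 2.2.* For the density $f$ of Proposition 5.2, the total variation distance between $\mathbb P_f^n$ and $\mathbb P_{f_o}^n$ is at most $C/n$. The two error probabilities of any test therefore sum to at least $1-C/n$. ∎

## 6 Order of the radius of testing

We now evaluate $K_n$. The radius (1.1) corresponds to $K_n\asymp T$. For $\sigma>1$ put
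$$\sigma^*=\frac{\sigma}{\sigma-1},\qquad E=L/T=L^{1/\sigma^*}.$$
The following lemma is proved in Appendix B.

**Lemma 6.1** (Bounds for the resolution function). *Let $\sigma>1$. Let the sequences $B,m,N$ satisfy $1\lesssim B\le E$, $m\log(eE/B)\asymp L$ and $N\asymp m^2/B$.*

*(i) If $Q(-x)\lesssim1+mx/B$ for $0\le x\le B$, then*
$$k_n(z)\lesssim T+\int\frac{Q(x)\wedge(1+\sqrt{N|x|})}{1+(x-z)^2}\,dx .$$

*(ii) Let $1\le d\lesssim B$ and $Q(x)\ge\sqrt{Nx}$ for $x\ge d$. Suppose that either $B=E$, or $Q(-x)\ge\sqrt{Nx}$ for $x\ge CB$. Then $k_n(z)\gtrsim\sqrt{N/d}$ whenever $|z|\lesssim d$ and $|z|\le E/2$.*

Let $1\le\alpha\le\gamma\le\infty$. We say that $f_o$ has *tail exponents* $(\alpha,\gamma)$ if, after a translation and possibly a reflection of $\log X$, for all $x\ge0$,
$$(x/C)^\alpha-C\le Q(-x)\le(Cx)^\alpha+C,\qquad(x/C)^\gamma-C\le Q(x)\le(Cx)^\gamma+C.\tag{6.1}$$
Here $x^\infty$ means $0$ for $x\le1$ and $\infty$ for $x>1$. Translation multiplies $F_o$ by a constant and reflection changes the sign of $b$, so neither affects the arguments below.

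**Proposition 6.2** (Order of the effective cut-off). *Let Assumptions 1 and 2 hold.*

*(i) If $\sigma\le1$, then $K_n\asymp T$ for every null. If $\sigma>1$, then $T\le K_n\lesssim L/\log L$ for every null.*

*(ii) If $\sigma>1$ and $Q(x)\lesssim1+|x|^{\sigma^*}$, then $K_n\asymp T$.*

*(iii) Let $\sigma>1$, and let $f_o$ have tail exponents $(\alpha,\gamma)$ with $\gamma>\sigma^*$. Put $N=L^{1+1/\sigma}$ if $\alpha\le\sigma^*$, and $N=(L/\log L)^{2-1/\alpha}$ if $\alpha>\sigma^*$. Then*
$$K_n\asymp\begin{cases}N^{(\gamma-1)/(2\gamma-1)},&\gamma<\infty,\\ N^{1/2}(\log L)^{-1/(2\alpha)},&\gamma=\infty.\end{cases}$$
*The result for $(\alpha,\gamma)=(1,\infty)$ remains true if the lower bound on the right tail is weakened to $Q(x)\ge e^{x/C}-C$.*

*Proof of Proposition 6.2.* We use Lemma 3.1(iii) throughout.

(i) If $\sigma\le1$, then $k_n\le T+L\le2T$. If $\sigma>1$, translate so that $Q$ is bounded on a fixed interval $[-B,0]$. Lemma 6.1(i) with $m=L/\log L$ gives $k_n(0)\lesssim T+m\lesssim m$.

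(ii) By (3.1), $k_n(0)\le T+\int(Q\wedge L)(1+x^2)^{-1}dx\lesssim T+E^{\sigma^*-1}+L/E=3T$.

(iii) If $\alpha\le\sigma^*$, take $(m,B)=(L,E)$. Otherwise take $m=L/\log L$ and $B=m^{1/\alpha}/C$, with $C$ from (6.1). In both cases the standing conditions of Lemma 6.1 and the hypothesis of its part (i) hold. For a large constant $C_3$, let
$$d=C_3N^{1/(2\gamma-1)}\quad(\gamma<\infty),\qquad d=C_3(\log L)^{1/\alpha}\quad(\gamma=\infty).$$
Then $d\lesssim B$ and $\sqrt{N/d}\gtrsim m/B\gtrsim T$. The claim is that $K_n\asymp\sqrt{N/d}$.

The lower bounds in (6.1), also in the weakened form, imply the hypotheses of Lemma 6.1(ii). By (6.1) and (2.1), $F_o(z)\ge L^{-C}$ forces $|z|\lesssim(\log L)^{1/\alpha}$. Such $z$ satisfy $|z|\lesssim d$ and $|z|\le E/2$. Hence $K_n\gtrsim\sqrt{N/d}$.

For the converse we apply Lemma 6.1(i) in three cases.

- If $\gamma<\infty$, splitting the integral at $|x|=d$ gives $k_n(0)\lesssim T+d^{\gamma-1}+\sqrt{N/d}\asymp\sqrt{N/d}$.
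- If $\alpha<\gamma=\infty$, take $z=-\varepsilon d$. For a small constant $\varepsilon$ we have $F_o(z)\ge CT^{-s}$. On $[2z,0]$ we have $Q\lesssim\log L$, and the rest of the integral is $O(\sqrt{N/d})$.
- If $\alpha=\infty$, the bound is contained in (i). ∎

Parts (i) and (iii) show that (1.1) is the minimax squared radius for all nulls exactly when $\sigma\le1$. This includes Gamma and Weibull errors. Table 1 lists the results for log-normal errors, for any $c$ allowed by Assumption 2(i).

| Null distribution | $K_n$ | $\rho_n^2$ |
|---|---|---|
| log-normal, log-logistic | $(\log n)^{1/2}$ | $(\log n)^{-(s-a)}$ |
| $p_o(z)\propto\exp(-\lvert z\rvert^\gamma)$, $\gamma>2$ | $\big(\frac{\log n}{\log\log n}\big)^{1-1/\gamma}$ | $\big(\frac{\log\log n}{\log n}\big)^{2(s-a)(1-1/\gamma)}$ |
| exponential, Gamma, Weibull, Pareto, uniform on $(0,1)$ | $\frac{(\log n)^{3/4}}{(\log\log n)^{1/2}}$ | $\big(\frac{\log\log n}{(\log n)^{3/2}}\big)^{s-a}$ |
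| compact support in $(0,\infty)$ | $\frac{\log n}{\log\log n}$ | $\big(\frac{\log\log n}{\log n}\big)^{2(s-a)}$ |

*Table 1: Order of the minimax radius of testing under log-normal errors.*

In these examples the order of $K_n$ does not depend on $s$. This fails in general, which is why Theorem 2.2 needs the full functional $\mathcal V_n$.

**Illustration 6.3.** Let the error be log-normal, $c=1$ and $a=0$. Let $p_o(z)\propto(1-z)^{-r}\mathbb 1_{\{z\le0\}}$ with $r>1$. Apply Lemma 6.1 with $(m,B)=(L,E)$, $N=L^{3/2}$ and $d=1+x$, and use $k_n\ge T$. This gives $k_n(-x)\gtrsim\sqrt{N/(1+x)}$ for all $x\ge0$, and the reverse bound for $x\le E$. Hence $\mathcal V_n(K)\asymp(N/K^2)^{1-2r}$ for $CT\le K\le\sqrt N/C$, and
$$K_n\asymp(\log n)^{\frac12\vee\frac{3(2r-1)}{4(s+2r-1)}}.$$
For this null, (1.1) is optimal if and only if $s\ge r-1/2$.

## Appendix

### A Auxiliary results

Write $\bar\partial=\frac12(\partial_x+i\partial_y)$, and fix $\chi_0\in C_c^\infty((-1,1))$ equal to $1$ near $0$. The *almost analytic extension* of order $J'$ of $\chi\in C_c^\infty(\mathbb R)$ is
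$$\tilde\chi(x+iy)=\chi_0(y)\sum_{l=0}^{J'}\chi^{(l)}(x)\frac{(iy)^l}{l!}.\tag{A.1}$$
It equals $\chi$ on $\mathbb R$ and is supported in $\operatorname{supp}\chi\times[-1,1]$. The sum telescopes under $\bar\partial$, so $|\bar\partial\tilde\chi|\le C|y|^{J'}$. The constant depends only on $J'$ and on bounds for the derivatives of $\chi$.

**Lemma A.1.** *Let $u$ be subharmonic on $\mathbb C$ and $M_1,M_2\ge0$. Suppose that $u\le M_2$ on the disc $|\zeta-\zeta_0|\le r$ and $u\le M_1$ on one of its open radii. Then $u(\zeta)\le M_1+2M_2\sqrt{|\zeta-\zeta_0|/r}$ on the disc.*

*Proof of Lemma A.1.* After normalisation, a square root maps the slit disc onto the upper half of the unit disc. There, the harmonic measure of the arc at a point $\xi$ is $\frac2\pi\arg\frac{1+\xi}{1-\xi}\le\frac4\pi\arctan|\xi|$. Apply the two-constants theorem, and use the sub-mean property at $\zeta_0$ itself. ∎

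**Lemma A.2.** *Let $\phi$ be subharmonic and $\Lambda$-Lipschitz on $\mathbb C$, with $\Lambda\ge1$. Let $g$ be smooth and supported in $|\zeta-\xi|\le2$, with $|g|\le Ae^\phi$. Then $\bar\partial Z=g$ has a smooth solution with*
$$|Z(\zeta)|\le CA\Lambda(1+|\zeta-\xi|)^2e^{\phi(\zeta)},$$
*where $C$ is an absolute constant.*

*Proof of Lemma A.2.* Theorem 4.4.2 of Hörmander (1990) provides, for any subharmonic $\phi$, a solution with
$$\iint|Z|^2e^{-2\phi}(1+|\zeta-\xi|^2)^{-2}\le\iint|g|^2e^{-2\phi}.$$
Here the right side is at most $4\pi A^2$, and $Z$ is smooth by ellipticity. Apply the Cauchy–Pompeiu formula and average over radii up to $1/\Lambda$. With $\mathbb D$ the disc of radius $1/\Lambda$ about $\zeta$, this gives
$$|Z(\zeta)|\le C\Lambda\|Z\|_{\mathbb L^2(\mathbb D)}+C\Lambda^{-1}\sup_{\mathbb D}|g| .$$
Since $|\phi-\phi(\zeta)|\le1$ on $\mathbb D$, the claim follows. ∎

The next inequality is due to Wiener; see Shapiro (1975).

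**Lemma A.3.** *If $F\ge0$ is integrable and $I$ is an interval of length $\lambda$, then $\int_I|\widehat F|^2\le2\int_{-\lambda}^\lambda|\widehat F|^2$.*

*Proof of Lemma A.3.* The function $\Theta(t)=(1-|t|/\lambda)_+$ has $\widehat\Theta\ge0$. If $t_0$ is the midpoint of $I$, then
$$\frac12\int_I|\widehat F|^2\le\int|\widehat F(t)|^2\Theta(t-t_0)\,dt=\iint e^{it_0(x-x')}\widehat\Theta(x-x')F(x)F(x')\,dx\,dx'\le\int|\widehat F|^2\Theta .\qquad∎$$

**Lemma A.4.** *Fix $r\in\mathbb R$, and let $S_H$ be as in (4.1) for $H\in\mathbb L^2$.*

*(i) For $K\ge1$,*
$$\int_{|t|\le K}|\widehat H|^2\langle t\rangle^{2r}dt\lesssim\int_{\mathbb R}\int_{|t|\le2K}|S_H|^2\langle t\rangle^{2r}\,dt\,dz .$$

*(ii) If the functions $H_j$ have supports at mutual distance at least $2$, then $\|\sum_jH_j\|_{(r)}^2\asymp\sum_j\|H_j\|_{(r)}^2$.*

*(iii) Let $\eta\in C_c^\infty(\mathbb R)$ be nonzero. For all sufficiently large $\lambda$, all translates of $\eta$ and all finite sequences $(a_l)_{l\neq0}$,*
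$$\Big\|\eta\sum_{l\ne0}a_le^{il\lambda x}\Big\|_{(r)}^2\asymp\sum_{l\ne0}|a_l|^2|l\lambda|^{2r}.$$

*Proof of Lemma A.4.* Plancherel's theorem in $z$ gives
$$\int|S_H(z,t)|^2dz=\frac1{2\pi}\int|\widehat\chi(t-t')|^2|\widehat H(t')|^2dt' .$$
Restricting to $|t-t'|\le1$ proves (i). Together with Peetre's inequality $\langle t\rangle^r\lesssim\langle t'\rangle^r\langle t-t'\rangle^{|r|}$, the identity also gives $\|H\|_{(r)}^2\asymp\iint|S_H|^2\langle t\rangle^{2r}$. This proves (ii), because each window meets at most one support.

For (iii), consider the Gram matrix of the functions $|l\lambda|^{-r}\eta e^{il\lambda x}$ in the inner product of $\|\cdot\|_{(r)}$. By Peetre's inequality and the rapid decay of $\widehat\eta$, its diagonal entries are of order one and its other entries are $O(\lambda^{-2}|l-l'|^{-2})$. The claim follows from Schur's test. ∎

### B Proofs for Section 6

The Green function $\mathfrak g$ of $\mathbb C\setminus[x_1,x_2]$ with pole at infinity is subharmonic on $\mathbb C$, harmonic off the interval and zero on it. It is given by
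$$\cosh\mathfrak g(\zeta)=\frac{|\zeta-x_1|+|\zeta-x_2|}{x_2-x_1}.\tag{B.1}$$
If $x_1\le-B$ and $x_2\ge0$, then $\cosh\mathfrak g(\zeta)\le1+2|\zeta|/B$. Hence
$$\mathfrak g(\zeta)\le2\sqrt{|\zeta|/B},\qquad\mathfrak g(\zeta)\le\log(2+4|\zeta|/B).\tag{B.2}$$

*Proof of Lemma 6.1.* (i) Let $u\in\mathcal U_n$, and let $\mathfrak g$ belong to $[-B,0]$. On this interval $u\le Cm$. On the circle $|\zeta|=2E$ we have $u\le3L$ and $\mathfrak g\ge\log(eE/B)$. By the maximum principle, $u\le Cm(1+\mathfrak g)$ for $|\zeta|\le2E$.

By (B.2), it follows that $u\le Cm$ for $|\zeta|\le B$, and that $u(x)\le Cm\sqrt{|x|/B}$ for real $x$ with $B\le|x|\le2E$. The latter bound extends to $|x|>2E$, where $u\le L\lesssim m\log(eE/B)$.

For $|x|\le B$, apply Lemma A.1 to $u(\zeta)+C(m/B)\operatorname{Re}\zeta$ on the disc $|\zeta|\le B$. This function is bounded above by a constant on $[-B,0]$ and by a multiple of $m$ on the disc. We get $u(x)\le C+Cm\sqrt{|x|/B}$.

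Altogether $u^+(x)\lesssim Q(x)\wedge(1+\sqrt{N|x|})$ on $\mathbb R$. The claim follows from (3.1).

(ii) Let $\mathfrak g$ belong to $[-CB,d]$, with $C\ge1$ as in the hypothesis. Define
$$\Psi(\zeta)=\frac{E^2\sin^2(\zeta/E)}{\zeta},\qquad u=\varepsilon\,m\,\mathfrak g\circ\Psi,$$
where $\varepsilon>0$ is a small constant. As $\Psi$ is entire, $u$ is subharmonic. From $|\Psi(\zeta)|\le Ee^{2|y|/E}$ and (B.2),
$$u\le\varepsilon m\{\log(6E/B)+2|y|/E\}\le L+T|y| .$$

For real $x$ we have $x\Psi(x)\ge0$ and $|\Psi(x)|\le|x|\wedge E$. So $u$ vanishes on $[-CB,d]$, and on the whole negative axis if $B=E$. At all other real points, (B.2) gives $u(x)\le2\varepsilon m\sqrt{|x|/B}\le Q(x)$. Hence $u\in\mathcal U_n$.

For $|z|\le E/2$ we have $\Psi(z+i)=\Psi(z)+i\Psi'(z)+O(1/E)$ and $0.6<2\sin1-1\le\Psi'(z)\le2$. If also $|z|\lesssim d$, then $\xi=\Psi(z+i)$ satisfies $\operatorname{Im}\xi\ge1/2$ and $|\xi-d|\lesssim d$. By (B.1),
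$$\cosh\mathfrak g(\xi)-1\ge\frac{|\xi-d|-|d-\operatorname{Re}\xi|}{d+CB}\ge\frac{(\operatorname{Im}\xi)^2}{2|\xi-d|\,(d+CB)}\gtrsim\frac1{dB}.$$
Since $dB\gtrsim1$, we conclude that $k_n(z)\ge u(z+i)\gtrsim m/\sqrt{dB}\asymp\sqrt{N/d}$. ∎
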